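\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\SST}{\mathbb{C}_{\mathrm{SST}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\kmax}{k_{\max}}
\newcommand{\kvec}{\mathbf{k}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Rectangles and Rounding: A Short Proof of Adaptivity\\
for Pairwise Comparison Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Balakrishnan and Wainwright determined how well an estimator of a
strongly stochastically transitive matrix on $n$ items can adapt to
indifference sets. Regularized least squares has adaptivity index
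$O(\log^3 n)$, and their polynomial-time CRL estimator has index
$O(\sqrt n\log^8 n)$. We give a short, self-contained proof of both
results. We write a monotone matrix as a sum of rectangles and round the
coefficients at random, after which Hoeffding's inequality and a union
bound suffice. The argument uses no metric entropy estimate, no chaining
and no concentration theorem for suprema. It also lowers the CRL bound to
$O(\sqrt n\log^4 n)$, and shows that a smaller penalty gives index
$O(\log^2 n)$. We include brief proofs of the accompanying lower bounds.
\end{abstract}

\section{Introduction}

Suppose that each pair among $n$ items is compared once, and that we wish
to estimate the matrix $M^*$ of winning probabilities. Under strong
stochastic transitivity (SST), this matrix becomes monotone once the items
are arranged in an unknown order. The worst-case risk for this model was
studied in the papers~\cite{Cha15,SBGW17}. Shah, Balakrishnan and
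Wainwright~\cite{SBW16} then showed that the problem is easier when many
items are indistinguishable, and introduced an adaptivity index to measure
how much of this gain an estimator realizes. Their central results are
upper bounds on this index for a regularized least squares estimator and
for the Count--Randomize--Least squares (CRL) estimator.

The proofs in~\cite{SBW16} import two metric entropy bounds. One is
global~\cite{SBGW17} and rests on work of Gao and Wellner~\cite{GW07}; the
other is local and is due to Chatterjee, Guntuboyina and
Sen~\cite{CGS18}. These are combined with Dudley's entropy integral,
Ledoux's concentration theorem and a critical radius argument. The
regularized estimator then needs a second pass to refine a preliminary
bound. Related work treats other forms of adaptation~\cite{CM19},
rectangular matrices~\cite{MPW20} and tensors~\cite{PS22}. To our
knowledge, the existing near-optimal bounds for least squares over these
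classes all go back to entropy estimates and chaining.

We replace this machinery by two elementary steps.
\begin{itemize}
\item \emph{Rounding.} If a matrix is a combination of normalized
rectangles with small total weight, then unbiased rounding of the
coefficients makes it an average of members of a finite set that are
sparse on average. The squared loss is quadratic, so a union bound over
the finite set carries over to the original matrix at the price of a
variance term.
\item \emph{Rectangles.} Every SST matrix is such a combination. Its level
sets are staircases, and a staircase can be tiled efficiently by cutting
repeatedly at the middle row.
\end{itemize}
Together these give Theorems~1 and~2 of~\cite{SBW16}, for the same
estimators and with the same probability guarantees. We also prove
Proposition~1 and Theorems~3 and~4 of that paper, so that none of its
results is assumed.

Several of the ideas come from earlier work. The rounding step is a form
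of Maurey's empirical method~\cite{Pis81}, used as in the analyses of
$\ell_1$ penalties by Barron et al.~\cite{BHLL08} and by Chatterjee and
Barron~\cite{CB14}. The tiling is an elementary relative of the Haar
expansion of functions of bounded variation~\cite{CDPX99}. Bounded
variation was used by H\"utter and Rigollet~\cite{HR16} to analyze total
variation denoising of monotone matrices with known order; see
also~\cite{CG19} for approximation by rectangles. The dyadic partition in
Lemma~\ref{LemCost}(b) follows~\cite{CGS18}. The counting of orderings,
the treatment of win counts and the constructions for the lower bounds are
adapted from~\cite{SBW16}. Our contribution is the combination of tiling
and rounding, which makes the empirical process theory unnecessary.

Section~\ref{SecSetting} sets up the problem and Section~\ref{SecMain}
states the results. Section~\ref{SecProofs} contains the proofs, and
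Section~\ref{SecConc} concludes.

\section{Background and problem setting}
\label{SecSetting}

The model and definitions are those of~\cite{SBW16}. Throughout, $n\ge2$.

\subsection{Estimation from pairwise comparisons}

An \emph{ordering} $\pi$ lists the items $[n]=\{1,\dots,n\}$ from best to
worst. Let $\SST(\pi)$ consist of the matrices $M\in[0,1]^{n\times n}$
such that $M_{ji}=1-M_{ij}$ for all $i,j$, and such that row $i$ dominates
row $j$ entrywise whenever $i$ precedes $j$ in $\pi$. Put
$\SST=\bigcup_\pi\SST(\pi)$. For an unknown $M^*\in\SST$, we observe
independent variables $Y_{ij}\sim\mathrm{Bernoulli}(M^*_{ij})$ for
$i\le j$, and set $Y_{ji}=1-Y_{ij}$ for $i<j$.

\subsection{Indifference sets}

An \emph{indifference set} of $M\in\SST$ is a set of items whose rows, and
hence whose columns, are identical. Let $\kmax(M)$ be the largest size of
such a set, and write
\[
m(M):=n-\kmax(M)+1 .
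\]
Given positive integers $\kvec=(k_1,\dots,k_s)$ with sum $n$, let
$\SST(s,\kvec)$ contain the SST matrices whose items can be partitioned
into indifference sets of these sizes. With $\kmax=\max_i k_i$, every such
matrix has $m(M)\le n-\kmax+1$.

\subsection{The oracle risk and the adaptivity index}

The \emph{oracle risk} is the minimax risk when $(s,\kvec)$ is known:
\[
R_n(s,\kvec):=\inf_{\widetilde M}\ \sup_{M^*\in\SST(s,\kvec)}
\E\fro{\widetilde M-M^*}^2 .
\]
The \emph{adaptivity index} of an estimator $\Mhat$ is
\[
\alpha_n(\Mhat):=\max_{(s,\kvec):\,\kmax<n}\
\frac{\sup_{M^*\in\SST(s,\kvec)}\E\fro{\Mhat-M^*}^2}{R_n(s,\kvec)} .
\]

\section{Main results}
\label{SecMain}

The results are numbered as in~\cite{SBW16}. The symbols $c,c_u,c_\ell$
denote positive universal constants, whose values may change between
occurrences.

\subsection{Risk of the oracle estimator}

We first record the size of the denominator in the adaptivity index.

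\begin{proposition}
\label{PropOracle}
For every $(s,\kvec)$,
\[
\tfrac1{200}(n-\kmax)\;\le\;R_n(s,\kvec)\;\le\;c_u(n-\kmax+1)(\log n)^2 .
\]
\end{proposition}

\subsection{Adaptivity of regularized least squares}

For $\lambda>0$, consider
\[
\Mhat_\lambda\in\argmin_{M\in\SST}\big\{\fro{Y-M}^2-\lambda\,\kmax(M)\big\}.
\]
The estimator $\Mhat_{\mathrm{REG}}$ of~\cite{SBW16} is the case
$\lambda=(\log n)^3$.

\begin{theorem}
\label{ThmReg}
For every $M^*\in\SST$, with probability at least
$1-e^{-\frac12(\log n)^2}$,
\[
\fro{\Mhat_{\mathrm{REG}}-M^*}^2\le c_u\,(n-\kmax(M^*)+1)(\log n)^3 .
\]
Moreover, $\alpha_n(\Mhat_{\mathrm{REG}})\le c_u(\log n)^3$. For
$\Mhat_\lambda$ with $\lambda=90(\log n)^2$, both bounds hold with
$(\log n)^2$ in place of $(\log n)^3$.
\end{theorem}

No index is smaller than one, so these bounds are optimal up to the
logarithms.

\subsection{Adaptivity of the CRL estimator}

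The polynomial-time estimator $\Mhat_{\mathrm{CRL}}$ of~\cite{SBW16} has
three steps.
\begin{enumerate}
\item \emph{Count.} Sort the items by decreasing win count
$N_i=\sum_jY_{ij}$, breaking ties arbitrarily.
\item \emph{Randomize.} Take a largest set of items whose counts differ
pairwise by at most $\sqrt n\log n$. These items are consecutive. Shuffle
them uniformly at random, and call the resulting ordering
$\pi_{\mathrm{CRL}}$.
\item \emph{Least squares.} Output the minimizer of $\fro{Y-M}^2$ over
$\SST(\pi_{\mathrm{CRL}})$.
\end{enumerate}

\begin{theorem}
\label{ThmCRL}
For every $M^*\in\SST$, with probability at least $1-n^{-20}$,
\[
\fro{\Mhat_{\mathrm{CRL}}-M^*}^2\le c_u\,(n-\kmax(M^*)+1)\sqrt n\,(\log n)^4 .
\]
Moreover, $\alpha_n(\Mhat_{\mathrm{CRL}})\le c_u\sqrt n(\log n)^4$.
\end{theorem}

The statement in~\cite{SBW16} has $(\log n)^8$ in both places.

\subsection{Lower bounds on adaptivity}

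The planted clique problem asks for a test between the random graph
$G(n,\frac12)$ and the same graph with a clique added on $\kappa$
uniformly chosen vertices. The planted clique conjecture says that for
$\kappa=o(\sqrt n)$, every randomized polynomial-time test has average
error probability at least $\frac12-o(1)$.

\begin{theorem}
\label{ThmClique}
Under the planted clique conjecture, every polynomial-time estimator
satisfies $\alpha_n(\Mhat)\ge\sqrt n(\log n)^{-3}$ for all sufficiently
large $n$.
\end{theorem}

If the conjecture is taken to exclude only tests that succeed for all
large $n$, the same proof gives the bound for infinitely many $n$. The
last result shows that the penalty in Theorem~\ref{ThmReg} cannot be
dropped.

\begin{theorem}
\label{ThmLS}
Any minimizer $\Mhat_{\mathrm{LS}}$ of $\fro{Y-M}^2$ over $\SST$ satisfies
$\alpha_n(\Mhat_{\mathrm{LS}})\ge c_\ell\,n(\log n)^{-2}$.
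\end{theorem}

\section{Proofs}
\label{SecProofs}

Write $L=\log n$, $m^*=m(M^*)$ and $W=Y-M^*$. Let $M_0$ be the matrix with
all entries $\frac12$, and let $\ip{\cdot}{\cdot}$ be the trace inner
product. Two SST matrices are at squared distance at most $n^2$, so in
proving upper bounds we may assume that $n$ exceeds a universal constant.

Hoeffding's lemma~\cite{Hoe63} states that a centered variable $X$ with
values in an interval of length one has $\E e^{tX}\le e^{t^2/8}$. For a
fixed real matrix $D$, the terms of
$\ip WD=\sum_{i<j}W_{ij}(D_{ij}-D_{ji})+\sum_iW_{ii}D_{ii}$ are
independent, so $\E e^{\ip WD}\le e^{\fro D^2/4}$. By Markov's inequality,
\begin{equation}
\label{EqHoeff}
\Prob\big[\ip WD-\tfrac14\fro D^2>x\big]\le e^{-x}.
\end{equation}
Accordingly, for any real matrix $M$ we define
\[
\Phi(M):=\ip W{M-M^*}-\tfrac14\fro{M-M^*}^2 .
\]
Expanding the square gives the identity
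\begin{equation}
\label{EqBasic}
\fro{M-M^*}^2=4\Phi(M)+2\big(\fro{Y-M}^2-\fro{Y-M^*}^2\big).
\end{equation}
A least squares estimator controls the last term by its definition, so the
task is to bound $\Phi$.

\subsection{A general upper bound}

Fix an ordering $\pi$. A \emph{rectangle} is a set $R=I\times J$, where
$I$ and $J$ are nonempty sets of items that are consecutive in $\pi$.
There are at most $n^4$ rectangles. The \emph{cost} of a nonnegative
$n\times n$ matrix $A$ is
\[
\rho(A):=\min\Big\{\sum_R\min(1,\theta_R)\ :\
A=\sum_R\theta_R\frac{\ind_R}{\sqrt{|R|}},\quad\theta_R\ge0\Big\},
\]
where $\ind_R$ is the indicator matrix of $R$. The minimum is over a
nonempty compact set, and $\rho(A+B)\le\rho(A)+\rho(B)$. For
$M\in\SST(\pi)$, let $M^+$ be the entrywise positive part of $M-M_0$, so
that $M=M_0+M^+-(M^+)^T$.

\begin{lemma}[Rounding]
\label{LemRound}
Fix $\pi$ and $x\ge0$. With probability at least $1-2e^{-x}$,
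\[
\Phi(M)\le7L\,\rho(M^+)+x\qquad\text{for all }M\in\SST(\pi).
\]
\end{lemma}

\begin{lemma}[Rectangles]
\label{LemCost}
Every $M\in\SST(\pi)$ satisfies
\[
\text{\rm(a)}\ \ \rho(M^+)\le6L\,m(M),\qquad\qquad
\text{\rm(b)}\ \ \rho(M^+)\le27L^3\,\fro{M-M_0}.
\]
\end{lemma}

Before proving the lemmas, we deduce a bound that is uniform in $\pi$.
Given a reference ordering $\sigma$, let $\Pi_m(\sigma)$ be the set of
orderings in which some $n-m+1$ consecutive items have the same relative
order as in $\sigma$. Such an ordering is determined by the list of the
other $m-1$ items and the position of the block. Hence
\begin{equation}
\label{EqCount}
|\Pi_m(\sigma)|\le n^m .
\end{equation}
If $M\in\SST(\pi)$, then a largest indifference set of $M$ is consecutive
in $\pi$, because a row lying between two equal rows equals them. Its items
can be reordered freely, so $M\in\SST(\pi')$ for some
$\pi'\in\Pi_{m(M)}(\sigma)$.

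Now fix any $\sigma$ and any $u\ge0$. Apply Lemma~\ref{LemRound} with
$x=2mL+u$ for each $m\in[n]$ and each $\pi\in\Pi_m(\sigma)$. The total
failure probability is at most $2e^{-u}\sum_{m\ge1}n^{-m}\le e^{-u}$. By
Lemma~\ref{LemCost}(a), with probability at least $1-e^{-u}$,
\begin{equation}
\label{EqUniform}
\Phi(M)\le45L^2\,m(M)+u\qquad\text{for all }M\in\SST .
\end{equation}

\subsubsection{Proof of Lemma~\ref{LemRound}}

Let $E_R=(\ind_R-\ind_R^T)/\sqrt{|R|}$, so that $\fro{E_R}^2\le2$, and put
$M[z]=M_0+\sum_Rz_RE_R$. Let $\|z\|_0$ be the number of nonzero
coordinates of $z$. Consider the event that
\begin{equation}
\label{EqLattice}
\Phi(M[z])\le6L\|z\|_0+x\qquad
\text{for all $z$ with coordinates in }\{0,1,\dots,n\}.
\end{equation}
By the bound~\eqref{EqHoeff}, it fails with probability at most
\[
e^{-x}\sum_zn^{-6\|z\|_0}\le e^{-x}(1+n^{-5})^{n^4}\le2e^{-x}.
\]

Fix $W$ in this event, and take any $M\in\SST(\pi)$. Let $\theta$ attain
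$\rho:=\rho(M^+)$. Then $M=M[\theta]$ and
$0\le\theta_R\le\sqrt{|R|}\le n$. Choose independent random variables
$Z_R\in\{\lfloor\theta_R\rfloor,\lceil\theta_R\rceil\}$ with
$\E Z_R=\theta_R$. Both $\Prob[Z_R\ne0]$ and $\operatorname{Var}(Z_R)$ are
at most $\min(1,\theta_R)$. Thus $\E\|Z\|_0\le\rho$, and since $\Phi$ is
quadratic,
\[
\E_Z\,\Phi(M[Z])=\Phi(M)-\tfrac14\sum_R\operatorname{Var}(Z_R)\fro{E_R}^2
\ge\Phi(M)-\tfrac12\rho .
\]
Averaging~\eqref{EqLattice} over $z=Z$ gives
$\Phi(M)\le(6L+\frac12)\rho+x\le7L\rho+x$. \qed

\subsubsection{Proof of Lemma~\ref{LemCost}}

A \emph{staircase} in a $p\times q$ box is a set
$\{(i,j):1\le i\le p,\ 1\le j\le b_i\}$ with integers
$q\ge b_1\ge\dots\ge b_p\ge0$. We claim that if $p<2^d$, then it can be
partitioned into rectangles $R$ with
\begin{equation}
\label{EqTile}
\sum_R\sqrt{|R|}\le d\sqrt{pq}.
\end{equation}
The claim is trivial for an empty staircase, and in particular for $d=0$.
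Otherwise let $i=\lceil p/2\rceil$ and remove $[i]\times[b_i]$, which
contributes at most $\sqrt{pq}$. Two staircases remain, one to its right
and one below it. Their boxes have at most $p/2<2^{d-1}$ rows, and widths
$q-b_i$ and $b_i$. By induction on $d$, they contribute at most
\[
(d-1)\sqrt{p/2}\,\big(\sqrt{q-b_i}+\sqrt{b_i}\big)\le(d-1)\sqrt{pq},
\]
which proves the claim. From now on take $d=\lfloor\log_2n\rfloor+1$, so
that $n<2^d$ and $2\le d\le3L$.

Write $A=M^+$, with rows numbered from best to worst and columns from worst
to best. Then $A$ is nonincreasing in both indices. For a rectangle $Q$,
let $A_Q$ equal $A$ on $Q$ and zero elsewhere, and let $h=\max_QA$. We have
$A_Q=\int_0^h\ind_{\{A_Q>t\}}\,dt$, and each level set is a staircase in
$Q$. Tiling each one as in~\eqref{EqTile} represents $A_Q$ with
$\sum_R\theta_R\le hd\sqrt{|Q|}$. Therefore
\begin{equation}
\label{EqBox}
\rho(A_Q)\le d\sqrt{|Q|}\,\max_QA .
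\end{equation}

\emph{Part (a).} Let $m=m(M)$. Let $S$ be a largest indifference set, and
let $T_1$ and $T_2$ be the sets of items before and after it, so that
$|T_1|+|T_2|=m-1$. Since $A\le\frac12$, the bound~\eqref{EqBox} shows that
the four blocks $T_a\times T_b$ together cost at most
$\frac d2(\sqrt{|T_1|}+\sqrt{|T_2|})^2\le dm$. For $i\notin S$, the matrix
$A$ is constant on $\{i\}\times S$ and on $S\times\{i\}$, so each of these
$2(m-1)$ rectangles costs at most one. Finally, $A$ vanishes on
$S\times S$. Hence $\rho(A)\le(d+2)m\le6Lm$.

\emph{Part (b).} Monotonicity gives $ij\,A_{ij}^2\le\fro A^2$. Partition
$[n]^2$ into the $d^2$ rectangles
\[
Q=\big([2^a,2^{a+1})\times[2^b,2^{b+1})\big)\cap[n]^2,\qquad 0\le a,b<d.
\]
Each has $|Q|\le2^{a+b}$ and $\max_QA\le2^{-(a+b)/2}\fro A$, and so costs
at most $d\fro A$ by~\eqref{EqBox}. Hence
$\rho(A)\le d^3\fro A\le27L^3\fro{M-M_0}$. \qed

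\subsection{Proof of Proposition~\ref{PropOracle}}

\subsubsection{Upper bound}

By~\eqref{EqBasic} and~\eqref{EqUniform}, least squares over
$\SST(s,\kvec)$ has squared error at most $180L^2(n-\kmax+1)+4u$ with
probability at least $1-e^{-u}$. Integrating over $u$ gives the claim.

\subsubsection{Lower bound}

We use Assouad's lemma~\cite[Theorem 2.12]{Tsy09} in the following form.
Let $P_\omega$, $\omega\in\{0,1\}^a$, be distributions, and suppose that
any two with indices at Hamming distance $d_H=1$ are within total variation
distance $\frac12$. Then every estimator $\widehat\omega$ has
$\max_\omega\E_\omega d_H(\widehat\omega,\omega)\ge a/4$.

Assume that $n>k_1\ge k_2\ge\cdots$, and put $a=k_2+k_4+\cdots$. Then
$(n-k_1)/2\le a\le n/2$. For $\omega\in\{0,1\}^a$ define
\[
v=(\omega_1,1-\omega_1,\dots,\omega_a,1-\omega_a,0,\dots,0)\in\{0,1\}^n,
\qquad M^\omega_{ij}=\frac12+\frac{v_i-v_j}{5\sqrt n}.
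\]
Exactly $a$ items have $v_i=1$. Splitting these into sets of sizes
$k_2,k_4,\dots$, and the others into sets of sizes $k_1,k_3,\dots$, shows
that $M^\omega\in\SST(s,\kvec)$. Since
$\sum_{i,j}(w_i-w_j)^2=2n\|w\|_2^2$ whenever $\sum_iw_i=0$, we have
\[
\fro{M^\omega-M^{\omega'}}^2=\tfrac4{25}\,d_H(\omega,\omega').
\]
The Kullback--Leibler divergence between Bernoulli laws with means
$p,q\in[\frac14,\frac34]$ is at most
$(p-q)^2/(q(1-q))\le\frac{16}3(p-q)^2$. For neighboring indices, the laws
of $Y$ therefore have divergence at most
$\frac{16}3\cdot\frac2{25}<\frac12$, and total variation distance at most
$\frac12$ by Pinsker's inequality. Given an estimator $\widetilde M$, let
$M^{\widehat\omega}$ be a member of the family closest to it. Then
$\fro{\widetilde M-M^\omega}^2\ge\frac14\fro{M^{\widehat\omega}-M^\omega}^2
=d_H(\widehat\omega,\omega)/25$, so
$R_n(s,\kvec)\ge a/100\ge(n-k_1)/200$. \qed

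\medskip
In particular,
\begin{equation}
\label{EqDenom}
m^*\le400\,R_n(s,\kvec)\qquad
\text{whenever }M^*\in\SST(s,\kvec)\text{ and }\kmax<n .
\end{equation}

\subsection{Proof of Theorem~\ref{ThmReg}}

Let $\lambda\ge90L^2$, which for large $n$ includes $\lambda=L^3$. Write
$\widehat m=m(\Mhat_\lambda)$. By optimality,
$\fro{Y-\Mhat_\lambda}^2-\fro{Y-M^*}^2\le\lambda(m^*-\widehat m)$.
So~\eqref{EqBasic} and~\eqref{EqUniform} give, with probability at least
$1-e^{-u}$,
\[
\fro{\Mhat_\lambda-M^*}^2\le180L^2\,\widehat m+4u+2\lambda(m^*-\widehat m)
\le2\lambda m^*+4u .
\]
The choice $u=L^2/2$ yields the high-probability bounds. Integrating over
$u$ gives $\E\fro{\Mhat_\lambda-M^*}^2\le2\lambda m^*+4$, and
then~\eqref{EqDenom} gives $\alpha_n(\Mhat_\lambda)\le400(2\lambda+4)$.
\qed

\subsection{Proof of Theorem~\ref{ThmCRL}}

Put $\eta=\sqrt nL$, and fix $\pi^*$ with $M^*\in\SST(\pi^*)$. For an
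ordering $\pi$, let $f(i)$ be the item whose position in $\pi^*$ is the
position of $i$ in $\pi$. Define $M^\pi_{ij}=M^*_{f(i)f(j)}$, so that
$M^\pi\in\SST(\pi)$.

We carry out the shuffle in Step~2 by drawing a uniformly random ordering
$\sigma$ of all the items, independently of $Y$, and arranging the selected
items as in $\sigma$. Condition on $\sigma$. Let $r_i=\sum_jM^*_{ij}$ and
$x=(m^*+21)L$, and consider the following events.
\begin{enumerate}
\item[(i)] For all $i$, we have $|N_i-r_i|\le\eta/2$.
\item[(ii)] For all $\pi\in\Pi_{m^*}(\sigma)$, the conclusion of
Lemma~\ref{LemRound} holds, and
$\ip W{M^*-M^\pi}\le\frac14\fro{M^\pi-M^*}^2+x$.
\end{enumerate}
By Hoeffding's inequality, (i) fails with probability at most
$2ne^{-L^2/2}$. By Lemma~\ref{LemRound} and the bounds~\eqref{EqHoeff}
and~\eqref{EqCount}, (ii) fails with probability at most $3n^{-21}$. The
sum is below $n^{-20}$ for large $n$.

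Suppose that both events hold, and take $\pi=\pi_{\mathrm{CRL}}$. By (i),
the counts in a largest indifference set $S^*$ of $M^*$ differ by at most
$\eta$. Step~2 therefore shuffles at least $|S^*|$ items, so
$\pi\in\Pi_{m^*}(\sigma)$.

\paragraph{Approximation error.}
Let item $i$ have position $p$ in $\pi$. By Step~2, $N_i$ is within $\eta$
of the $p$th largest count. By (i), that count is within $\eta/2$ of the
$p$th largest row sum, which is $r_{f(i)}$. Thus
$|r_i-r_{f(i)}|\le2\eta$. Any two rows of $M^*$ are entrywise comparable,
so
\[
\sum_j(M^*_{ij}-M^*_{f(i)j})^2\le\sum_j|M^*_{ij}-M^*_{f(i)j}|
=|r_i-r_{f(i)}|\le2\eta .
\]
This sum is zero when $i$ and $f(i)$ both lie in $S^*$, which leaves at
most $2m^*$ values of $i$. Permuting the rows by $f$ thus moves $M^*$ by at
most $2\sqrt{m^*\eta}$ in Frobenius norm. Since $M^*_{ji}=1-M^*_{ij}$,
permuting the columns next moves it by the same amount. Hence
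$\fro{M^\pi-M^*}^2\le16m^*\eta$.

\paragraph{Estimation error.}
By Step~3 and (ii),
\[
\fro{Y-\Mhat_{\mathrm{CRL}}}^2-\fro{Y-M^*}^2
\le\fro{M^\pi-M^*}^2+2\ip W{M^*-M^\pi}\le24m^*\eta+2x .
\]
Let $t=\fro{\Mhat_{\mathrm{CRL}}-M^*}$. The matrix $M^*-M_0$ vanishes on
$S^*\times S^*$, so $\fro{M^*-M_0}\le\sqrt{m^*n}$. By (ii) and
Lemma~\ref{LemCost}(b), we have
$\Phi(\Mhat_{\mathrm{CRL}})\le189L^4(t+\sqrt{m^*n})+x$. The
identity~\eqref{EqBasic} now gives
\[
t^2\le756L^4\big(t+\sqrt{m^*n}\big)+48m^*\eta+8x .
\]
Solving for $t$, we find
$t^2\le c\,(L^8+L^4\sqrt{m^*n}+m^*\sqrt nL)\le c_u\,m^*\sqrt nL^4$. The
failure event adds at most $n^{-18}$ to the risk, so~\eqref{EqDenom} yields
the bound on the index. \qed

\subsection{Proof of Theorem~\ref{ThmClique}}

Suppose that $\alpha_n(\Mhat)<\sqrt nL^{-3}$ for infinitely many $n$, and
restrict attention to these $n$. Let $\kappa=\lceil\sqrt{n/L}\,\rceil$.
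Given a graph on $[n]$, split the vertices into fixed sets $V_1,V_2$ of
sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $i\in V_1$ and
$j\in V_2$, let $Y_{ij}=1-Y_{ji}$ indicate the edge $\{i,j\}$. Decide all
other comparisons, and the diagonal, by fair coins.

With no planted clique, $Y$ follows the model with $M^*=M_0$.
Conditionally on a planted clique $K$, it follows the model with
\[
M^*=M_0+\tfrac12\big(\ind_{K_1\times K_2}-\ind_{K_2\times K_1}\big),
\qquad K_a=K\cap V_a .
\]
This matrix is SST, with $K_1$ ranked first and $K_2$ last. In both cases
$M^*\in\SST(\kappa+1,(n-\kappa,1,\dots,1))$, so
Proposition~\ref{PropOracle} gives
$\E\fro{\Mhat-M^*}^2\le c\,\kappa\sqrt n/L=o(\kappa^2)$.

By Chebyshev's inequality, $|K_1|,|K_2|\ge\kappa/3$ with probability
$1-o(1)$, and then $\fro{M^*-M_0}=\sqrt{|K_1||K_2|/2}>\kappa/5$. By
Markov's inequality, the test that reports a clique when
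$\fro{\Mhat-M_0}>\kappa/10$ errs with probability $o(1)$ under each
hypothesis. It runs in polynomial time, contradicting the conjecture. \qed

\subsection{Proof of Theorem~\ref{ThmLS}}

Take $M^*=M_0$ and write $\Delta=\Mhat_{\mathrm{LS}}-M_0$. Some item $i$
beats at least $(n-1)/2$ others. For each such opponent $j$, change the
entries $(i,j)$ and $(j,i)$ of $M_0$ to $1$ and $0$. The result is SST,
with $i$ first and these opponents last, and its squared distance from $Y$
is at most $\fro W^2-(n-1)/4$. By optimality,
\[
2\ip W\Delta-\fro\Delta^2\ge(n-1)/4 .
\]
Clipping the entries of $M_0+2\Delta$ to $[0,1]$ also produces an SST
matrix, and does not increase the distance from $Y$. Hence
$\fro{W-\Delta}^2\le\fro{W-2\Delta}^2$, that is,
$2\ip W\Delta\le3\fro\Delta^2$. Together these inequalities give
$\fro\Delta^2\ge(n-1)/8$. On the other hand, $M_0\in\SST(2,(n-1,1))$, and
this class has oracle risk at most $2c_uL^2$ by
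Proposition~\ref{PropOracle}. \qed

\section{Conclusions}
\label{SecConc}

The adaptivity guarantees of~\cite{SBW16} follow from a tiling of
staircases and a randomized rounding of coefficients. Monotonicity is used
to bound the cost of a matrix, while the rounding lemma needs only the tail
bound~\eqref{EqHoeff}. The argument loses one logarithm in the tiling and
one in the union bound. It does not determine whether an adaptivity index
bounded by a constant is attainable.

\end{document}
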